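# A characterisation of the testable hypotheses for right-censored data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which hypotheses about the law of a survival time given covariates can be tested when censoring depends on the covariates in an unknown way. Testable means only pointwise asymptotic level together with consistency, the guarantee known for the kernel log-rank test of independence. We prove that a closed hypothesis which leaves no part of the hazard free is testable if and only if it is a countable union of compact sets. When this holds, a test built from kernel log-rank statistics succeeds. When it fails, every test fails, even if the covariate law is known and censoring is continuous and arbitrarily light. Among such hypotheses, independence is the largest testable one that is invariant under relabelling of the covariates. We also show that no positive threshold for the Hilbert-Schmidt Independence Criterion (HSIC) is testable, and we classify the testable marginal and conditional independence statements according to the covariates on which censoring may depend.

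## 1 Introduction

In most time-to-event studies some survival times are right-censored, and the chance of being censored varies with the characteristics of the patient. The usual assumption is that survival and censoring times are independent given the covariates. This identifies the conditional law of the survival time over the period of follow-up. It does not follow that a given hypothesis about this law can be tested.

For the hypothesis that survival is independent of all covariates, the answer is positive. The log-rank test [14] and the Cox score test [3] detect particular departures from it, and [16] gives an omnibus test for a scalar covariate. Fernández, Gretton, Rindt and Sejdinovic [6] proved that their kernel log-rank test has pointwise asymptotic level and is consistent against every alternative, with no model or smoothness condition for the censoring mechanism. One would like the same guarantee for the questions that follow a rejection: which covariate matters, how strong the dependence is, and whether a given model describes it. Conditional independence is named as a goal in [18]. Recently, [15] constructed omnibus tests for marginal and conditional treatment effects, under rate conditions on estimators of the nuisance functions.

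We determine how far the guarantee of [6] extends. Our main result, Theorem 4.4, covers every closed hypothesis that nowhere leaves the hazard free to vary, whether the hypothesis is linear or not. Such a hypothesis is testable exactly when it is σ-compact. Independence passes this criterion by the Arzelà-Ascoli theorem. Many hypotheses that are easy to test without censoring fail it, including the absence of a treatment effect in a randomised trial with one continuous baseline covariate. Thus some restriction on the nuisance functions, such as those in [15], is unavoidable even for pointwise validity.

Two lines of earlier work are closest to ours. The first proves hardness for individual problems. Robins and Ritov [19], for missing data and treatment effects, and Shah and Peters [20], for conditional independence, rule out *uniformly* valid inference by hiding structure at fine scales of a covariate. We borrow this idea, and the bias that it creates here is that of dependent censoring [23]. Pointwise impossibility for uncensored conditional independence is treated in [1], by a Baire category argument for finite-precision tests, and in [22]. That obstruction disappears when the covariate law is known [2], whereas ours does not.

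The second line gives abstract topological criteria for testability [1, 4, 13]. These concern the set of laws of the *observed* data, which here entangles the hypothesis with an infinite-dimensional censoring mechanism. Our contribution is to eliminate that mechanism and obtain a criterion on the hypothesis alone. The main step is Lemma B.2: censoring can turn *any* failure of compactness into a whole family of hazard perturbations that no test separates from the null.

Section 2 fixes notation. Section 3 constructs the test, and Section 4 proves the converse. Section 5 applies the results to relabelling-invariant hypotheses, to HSIC and to conditional independence. All proofs are in the supplementary material.

## 2 Notation

**Survival analysis notation.** The covariate $X$ has law $\mu$ on a compact set $\mathcal X\subset\mathbb R^d$. We treat $\mu$ as known, which strengthens the impossibility results. The study period is $[0,1]$, and $E=[0,1]\times\mathcal X$ carries the measure $dt\,d\mu(x)$. Let $\mathcal M$ be the set of bounded non-negative measurable functions on $E$, identified when equal almost everywhere. Let $\mathcal M_M$ be the subset bounded by $M$.

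Given $X=x$, the survival time $Z$ and the censoring time $C$ are independent, with hazards $\lambda(\cdot,x)$ and $\gamma(\cdot,x)$ on $[0,1]$, where $\lambda,\gamma\in\mathcal M$. We write

$$\Lambda=\int_0^t\lambda\,ds,\qquad S=e^{-\Lambda},\qquad f=\lambda S,\qquad G=e^{-\int_0^t\gamma\,ds}.$$

We observe $n$ independent copies of $(T,\Delta,X)$, where $T=\min\{Z,C,1\}$ and $\Delta=\mathbb 1_{\{T=Z\}}$. Their common law is $P_{\lambda,\gamma}$. Given $X$, the probability of being at risk and the sub-densities of uncensored and censored times in $[0,1)$ are

$$y=SG,\qquad q=\lambda y,\qquad c=\gamma y.$$

Indices and accents on $\lambda$ or $\gamma$ carry over to all these functions.

**Counting processes notation.** We set $N_i(t)=\Delta_i\mathbb 1_{\{T_i\le t\}}$ and $Y_i(t)=\mathbb 1_{\{T_i\ge t\}}$. For a candidate hazard $\ell\in\mathcal M$, we set $dM_i^\ell(t)=dN_i(t)-Y_i(t)\ell(t,X_i)\,dt$.

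**Topological notation.** We equip $\mathcal M$ with the metric

$$d(\lambda,\lambda')=\int\sup_{t\le1}|\Lambda(t,x)-\Lambda'(t,x)|\,d\mu(x)\le\|\lambda-\lambda'\|_{L_1(E)}.$$

For subsets of $\mathcal M$, the words closed and compact refer to $d$. A set is *σ-compact* if it is a countable union of compact sets.

The arrow $\rightharpoonup$ denotes weak-* convergence in $L_\infty$. A uniformly bounded sequence $\lambda_k$ converges *in law* to $\lambda$ if $S_k\rightharpoonup S$. A set is *closed in law* if it contains all such limits of its elements. We write $P_{\lambda_k,\gamma_k}\rightharpoonup P_{\lambda,\gamma}$ if the hazards are uniformly bounded, $y_k\rightharpoonup y$ and $q_k\rightharpoonup q$.

**Hypotheses and tests.** A hypothesis is a non-empty set $\mathcal H\subseteq\mathcal M$. A test is a sequence of measurable functions $\varphi_n$ of $n$ observations, with values in $[0,1]$.

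**Definition 2.1.** Let $\Gamma\subseteq\mathcal M$ be a class of censoring hazards. The hypothesis $\mathcal H$ is *testable under* $\Gamma$ if there are $\alpha<1$ and a test such that, for every $\gamma\in\Gamma$,

$$\limsup_n\mathbb E_{\lambda,\gamma}\varphi_n\le\alpha\quad\text{for all }\lambda\in\mathcal H,\qquad \lim_n\mathbb E_{\lambda,\gamma}\varphi_n=1\quad\text{for all }\lambda\notin\mathcal H.$$

It is *barely testable under* $\Gamma$ if the second requirement is weakened to $\limsup_n\mathbb E_{\lambda,\gamma}\varphi_n>\beta$, for one fixed $\beta>\alpha$. When $\Gamma$ is not mentioned, $\Gamma=\mathcal M$.

For $\eta>0$, we denote by $\Gamma_\eta$ the class of continuous $\gamma$ with $0<\gamma<\eta$.

## 3 Construction of the test

**Log-rank formulation.** Let $\mathfrak K$ be a continuous kernel on $E$, with reproducing kernel Hilbert space (RKHS) $\mathbb H$.

**Assumption 3.1.** Every $\omega$ in the unit ball of $\mathbb H$ satisfies $|\omega|\le1$ and is 1-Lipschitz in $t$. The embedding of finite signed measures into $\mathbb H$ is injective.

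The kernel $\exp\{-(t-t')^2/2-\|x-x'\|^2/2\}$ satisfies this assumption; see [21] for injectivity. Following [6], and the goodness-of-fit statistics of [7], we take a supremum of weighted log-rank statistics:

$$\Psi_n(\ell)=\sup_{\|\omega\|_{\mathbb H}\le1}\frac1n\sum_{i=1}^n\int_0^1\omega(t,X_i)\,dM_i^\ell(t)=\|\phi_n(\ell)\|_{\mathbb H},$$

where $\phi_n(\ell)=\frac1n\sum_i\int_0^1\mathfrak K((t,X_i),\cdot)\,dM_i^\ell(t)$. Under $P_{\lambda,\gamma}$, the mean of $\phi_n(\ell)$ is

$$\phi(\ell)=\int_E\mathfrak K((t,x),\cdot)\,(\lambda-\ell)\,y\;dt\,d\mu.$$

However irregular censoring may be in $x$, the function $y$ is monotone in $t$. This gives a bound that does not involve $\gamma$.

**Proposition 3.2.** Under Assumption 3.1, $\phi(\ell)=0$ if and only if $\ell=\lambda$. Moreover, $\|\phi(\ell)-\phi(\ell')\|_{\mathbb H}\le2\,d(\ell,\ell')$ for all $\ell,\ell'\in\mathcal M$.

**Compact hypotheses.** Let $\mathcal K\subseteq\mathcal M_M$ be compact and let $\ell_1,\ell_2,\dots$ be dense in $\mathcal K$. The covering radius $r_n=\sup_{\lambda\in\mathcal K}\min_{j\le\sqrt n}d(\lambda,\ell_j)$ tends to zero. We reject $\mathcal K$ when

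$$\min_{j\le\sqrt n}\Psi_n(\ell_j)>2r_n+\frac{1+M}{\sqrt{n\alpha_n}}.\tag{1}$$

**Theorem 3.3.** Under Assumption 3.1, the test (1) rejects with probability at most $\alpha_n$ for every $n$, $\lambda\in\mathcal K$ and $\gamma\in\mathcal M$. If $n\alpha_n\to\infty$, its power tends to one for every $\lambda\notin\mathcal K$ and $\gamma\in\mathcal M$.

**Countable unions.** If $\mathcal H$ is a union of compact sets $\mathcal K_1,\mathcal K_2,\dots$, we apply (1) to each of them. We then multiply the index of the first set that is not rejected by an estimate of $d(\lambda,\mathcal H)$, and reject if the product exceeds one. The details are in Lemma B.3.

**Theorem 3.4.** Every closed σ-compact hypothesis is testable, by a test whose two error probabilities both tend to zero.

*Remark.* Theorem 3.4 remains true if the covariate law has an unknown density $p$ with respect to $\mu$, bounded away from zero and infinity. Replace $2r_n$ by $r_n^{1/2}$ in (1), and replace $y,q$ by $py,pq$ in the proofs. The constant in Proposition 3.2 becomes $2\|p\|_\infty$.

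## 4 Asymptotic analysis

**How censoring imitates an effect.** Let $e_k(z)=\operatorname{sign}\sin(2^k\pi z)$ denote the Rademacher functions on $[0,1]$.

**Example 4.1.** Let $X_1\in\{0,1\}$ be a randomised treatment, independent of a uniform covariate $X_2$. Put $\lambda_k=1+e_k(x_2)$ and $\gamma_k=x_1\lambda_k$. Treatment has no effect on survival, but treated patients at high risk tend to withdraw. A direct calculation gives $P_{\lambda_k,\gamma_k}\rightharpoonup P_{\lambda,\gamma}$, where $\gamma=x_1\lambda$ and

$$\lambda(t,x)=\frac{2}{1+e^{2(1+x_1)t}}.$$

The limit is a smooth alternative, with a hazard ratio of about $0.15$ at $t=1$.

**Necessity of compactness.** The same phenomenon occurs for every non-compact family of hazards, and an arbitrarily small amount of censoring produces it. It is harmless only if the hypothesis already contains all the imitated hazards. Let $\mathcal U$ be the set of measurable functions $u$ on $E$ that are 1-Lipschitz in $t$ and vanish at $t=0$.

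**Definition 4.2.** A hypothesis $\mathcal H$ is *slack at* $\lambda$ if there is a bounded measurable function $\kappa$ on $E$, not almost everywhere zero, such that $\lambda+u\kappa\in\mathcal H$ for every $u\in\mathcal U$.

Slackness means that, on the region $\{\kappa\ne0\}$, the hazard can be moved up and down over time, separately for each $x$, without leaving $\mathcal H$. The hypothesis "$\lambda\le1$" is slack at $\lambda=1/2$. Independence and proportional hazards are nowhere slack when $\mu$ has no atoms, as the proofs of Corollary 5.2 and Example 4.6 show.

**Theorem 4.3.** Let $\mathcal H$ be any hypothesis that is barely testable under $\Gamma_\eta$ for some $\eta>0$.

1. If $\mathcal H$ is nowhere slack, then $\mathcal H$ is σ-compact.
2. If $\mathcal B\subseteq\mathcal H$ is closed in law and $\mathcal H$ is slack at no point of $\mathcal B$, then $\mathcal B$ is σ-compact.

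No convexity, closedness or measurability of $\mathcal H$ is assumed. The second part applies to the boundary of a hypothesis defined by an inequality. Together with Section 3, this gives our main result.

**Theorem 4.4.** Let $\mathcal H$ be closed and nowhere slack. The following are equivalent:

1. $\mathcal H$ is σ-compact.
2. $\mathcal H$ is testable.
3. $\mathcal H$ is barely testable under $\Gamma_\eta$ for some $\eta>0$.

Suppose in addition that $\mathcal H\subseteq\mathcal M_M$. Then there is a consistent test with asymptotic level $\alpha\in(0,1)$ uniformly over $\mathcal H\times\mathcal M$ if and only if $\mathcal H$ is compact. In that case the test (1), with $\alpha_n=\alpha$, has level $\alpha$ for every $n$.

If the three conditions fail, every consistent test has null distributions at which the limit superior of its rejection probability is arbitrarily close to one. Slackness must be excluded, since $\mathcal M$ itself is trivially testable and is not σ-compact when $\mu$ has no atoms.

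**The role of covariate dependence.** The obstruction comes from the unrestricted dependence of censoring on $x$.

**Proposition 4.5.** If $\Gamma$ is contained in a σ-compact set, then every hypothesis that is closed and closed in law is testable under $\Gamma$.

This covers uncensored data, censoring independent of $X$, and censoring hazards that are Hölder in $x$, uniformly in $t$, with unknown exponent and constant. By Theorem 4.4, continuity alone is not enough.

**Example 4.6 (Proportional hazards).** The Cox model $\lambda_0(t)e^{b^\top x}$, with $\lambda_0$ unspecified and $b$ in a compact set, is testable. Taking $b=0$ recovers the testability of independence, first proved in this generality in [6]. If $\mu$ has no atoms, the model $\lambda_0(t)r(x)$ with both factors unspecified is not testable.

## 5 Hypotheses about dependence

**Independence is maximal.** Call $\mathcal H$ *invariant* if $\lambda(t,\pi(x))$ belongs to $\mathcal H$ whenever $\lambda\in\mathcal H$ and $\pi$ is a $\mu$-preserving bijection, modulo null sets. Invariant hypotheses use no geometry of the covariate space.

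**Corollary 5.1.** Let $\mu$ have no atoms. If $\mathcal H$ is invariant, nowhere slack and testable, then no $\lambda\in\mathcal H$ depends on $x$.

**Measuring dependence.** Let $K$ be a continuous kernel on $\mathcal X$, and put $\bar K_x=K(x,\cdot)-\mathbb EK(X,\cdot)$. Define

$$\theta(\lambda)^2=\int_0^1\Big\|\int\bar K_x\,S(t,x)\,d\mu(x)\Big\|^2dt,$$

where the norm is that of the RKHS of $K$. This is the HSIC [8] of $X$ and $Z$, with the kernel $\min\{s,t,1\}$ on times. Let $V_K$ be the set of functions $v:\mathcal X\to[-1,1]$ with $\int\bar K_x\,v(x)\,d\mu(x)=0$.

**Corollary 5.2.** Let $\mu$ have no atoms, and let $\bar K_x\ne0$ for almost all $x$.

1. The hypothesis $\theta=0$ is testable if and only if $V_K$ is compact in $L_1(\mu)$.
2. The hypothesis $\theta\le\theta_0$ is not testable for any $0<\theta_0<\sup_{\mathcal M}\theta$.

All these hypotheses are testable when censoring is independent of $X$.

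For a characteristic kernel, $V_K$ contains only constants, so $\theta=0$ is testable. For the linear kernel it is not testable. By the second part, no lower confidence bound for HSIC is both consistent and pointwise asymptotically valid, since it would give a test of $\theta\le\theta_0$.

**Which covariate matters.** We now allow prior knowledge of the covariates on which censoring depends.

**Assumption 5.3.** Each coordinate of $X$ is either *continuous*, with range $[0,1]$, or *discrete*, with a finite range of at least two points. The law $\mu$ has a density $p$ with respect to the product of the uniform laws, and $p$ is bounded away from zero and infinity.

Let $A,B,D\subseteq\{1,\dots,d\}$, with $A$ non-empty and disjoint from $B$. Let $\mathcal H_{A|B}$ be the hypothesis $\min\{Z,1\}\perp X_A\mid X_B$, that is,

$$\mathbb E[S(t,X)\mid X_A,X_B]=\mathbb E[S(t,X)\mid X_B]\quad\text{for all }t\le1.$$

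Let $\Gamma^D$ be the class of $\gamma\in\mathcal M$ that depend only on $(t,x_D)$.

**Theorem 5.4.** Under Assumption 5.3, $\mathcal H_{A|B}$ is testable under $\Gamma^D$ if and only if at least one of the following holds:

1. every coordinate in $D$ is discrete;
2. $D\subseteq B$;
3. $D\subseteq A\cup B$, and every coordinate in $D\cap B$ is discrete.

In all other cases it is not even barely testable under $\Gamma^D$.

**Example 5.5 (Randomised trials).** For a binary treatment $X_1$ and a continuous covariate $X_2$, the theorem gives the following table.

| Censoring may depend on | $Z\perp(X_1,X_2)$ | $Z\perp X_1\mid X_2$ | $Z\perp X_1$ |
|---|---|---|---|
| $X_1$ only | testable | testable | testable |
| $X_2$ only | testable | testable | not testable |
| $X_1$ and $X_2$ | testable | not testable | not testable |

The first two rows of the middle column are known sufficient conditions for validity of the log-rank test [5, 12]. The last row shows that no other test can do without some restriction on censoring, unless the survival law is restricted instead.

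## 6 Conclusions

Under unrestricted covariate-dependent censoring, a closed, nowhere slack hypothesis is testable exactly when it is σ-compact, and kernel log-rank statistics then suffice. This explains why independence can be tested with no assumption on censoring, and why the same guarantee is unavailable for individual covariate effects or for the size of HSIC.

We worked with bounded hazards on a finite study period, and the impossibility results persist in any larger model. Our tests establish existence and are not tuned for power or computation. For hypotheses with slack, Theorem 4.3 gives a necessary condition, and we do not claim a full classification.

## Supplementary material

- **A. Preliminary results:** standard facts on weak convergence and compactness.
- **B. Auxiliary results:** four lemmas.
- **C. Main proofs:** proofs for Sections 3, 4 and 5.
- **D. Proofs of auxiliary results.**

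## A Preliminary results

**(P1)** A bounded sequence in $L_\infty$ has a weak-* convergent subsequence. Weak-* limits preserve linear inequalities. They commute with conditional expectation, with integration in $t$, and with multiplication by a fixed bounded function.

**(P2)** If $a_k$ is uniformly bounded, $a_k\to a$ in $L_1$ and $b_k\rightharpoonup b$, then $a_kb_k\rightharpoonup ab$. The question of when a product passes to the weak limit underlies all our arguments. This point of view comes from compensated compactness [17].

**(P3)** Let $F_k(t,x)$ be uniformly bounded and uniformly Lipschitz in $t$.

- If $F_k\rightharpoonup F$, then $\partial_tF_k\rightharpoonup\partial_tF$ and $F_k(t,\cdot)\rightharpoonup F(t,\cdot)$ for every $t$. To see this, apply (P1) to $F_k(0,\cdot)$ and $\partial_tF_k$.
- If $\{F_k(t,\cdot)\}_k$ is relatively compact in $L_1(\mu)$ for every $t$, then a subsequence converges in the norm $\int\sup_t|\cdot|\,d\mu$. To see this, diagonalise over rational $t$ and approximate the supremum on finite grids.

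**(P4)** The space $(\mathcal M_M,d)$ is complete, since a limit of non-decreasing $M$-Lipschitz functions has the same properties. Every sequence in $\mathcal M_M$ has a subsequence converging in law to an element of $\mathcal M_M$. Indeed, the inequalities $S_k\ge e^{-M}$ and $0\le f_k\le MS_k$ pass to weak-* limits, and we take $\lambda=f/S$. On $\mathcal M_M$ we have $|S-S'|\le|\Lambda-\Lambda'|\le e^M|S-S'|$.

**(P5)** (Baire's theorem [11].) If a non-empty open subset of a complete metric space is covered by countably many relatively closed sets, then one of them has an interior point.

**(P6)** A bounded closed convex subset $\mathcal C$ of a Banach space that is covered by countably many compact sets is compact. Indeed, by (P5), one of these sets contains a relative neighbourhood of some $v_0\in\mathcal C$. It therefore contains $v_0+\epsilon(\mathcal C-v_0)$ for small $\epsilon>0$.

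**(P7)** If $\mu$ has no atoms, every set of positive measure is isomorphic, modulo null sets, to an interval of the same Lebesgue measure [10, 11]. The Rademacher functions then show that $\{v:0\le v\le1\}$ is not compact in $L_1(\mu)$. By (P6), it is not covered by countably many compact sets.

## B Auxiliary results

These lemmas are proved in Section D. The first two give the impossibility results, and the last two give the tests.

**Lemma B.1.** If $P_{\lambda_k,\gamma_k}\rightharpoonup P_{\lambda,\gamma}$, then $c_k\rightharpoonup c$, and $\mathbb E_{\lambda_k,\gamma_k}\varphi_n\to\mathbb E_{\lambda,\gamma}\varphi_n$ for every test and every fixed $n$. The assumption holds whenever the hazards are uniformly bounded, $d(\lambda_k,\lambda)\to0$ and $d(\gamma_k,\gamma)\to0$.

**Lemma B.2.** Let $\lambda_k\in\mathcal M_M$ be a sequence with no $d$-convergent subsequence. Let $\gamma\in\mathcal M$ satisfy $\gamma\ge r>0$. Then there are a subsequence converging in law to some $\lambda$, and a bounded $\kappa$ that is not almost everywhere zero, with the following property. For every $u\in\mathcal U$, we have $\lambda+u\kappa\in\mathcal M_M$, and there are $\gamma_k\in\mathcal M$ such that

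$$\|\gamma_k-\gamma\|_\infty\le r\qquad\text{and}\qquad P_{\lambda_k,\gamma_k}\rightharpoonup P_{\lambda+u\kappa,\,\gamma}$$

along the subsequence.

**Lemma B.3.** Let $\mathcal H$ be closed, and let $\mathcal H\times\Gamma=\bigcup_{m\ge1}\mathcal A_m$. Suppose that, for each $m$, there is a $\{0,1\}$-valued test $\varphi_n^m$ whose rejection probability tends to zero at each point of $\mathcal A_m$ and to one at each point of $(\mathcal M\setminus\mathcal H)\times\Gamma$. Then $\mathcal H$ is testable under $\Gamma$, with both error probabilities tending to zero.

**Lemma B.4.** Let $\mathcal H$ be closed, and let $\mathcal H\times\Gamma=\bigcup_{m\ge1}\mathcal A_m$ with $\mathcal A_m\subseteq\mathcal M_m\times\mathcal M_m$. Suppose that, for each $m$,

$$(\lambda_k,\gamma_k)\in\mathcal A_m,\quad\gamma\in\Gamma,\quad P_{\lambda_k,\gamma_k}\rightharpoonup P_{\lambda,\gamma}\quad\Longrightarrow\quad\lambda\in\mathcal H.$$

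Then $\mathcal H$ is testable under $\Gamma$.

## C Main proofs

### C.1 Proofs of Section 3

**Proof of Proposition 3.2.** The first claim follows from injectivity of the embedding, because $y>0$.

For the second, fix $x$ and $\omega$ in the unit ball of $\mathbb H$. Put $F(t)=\int_0^t(\ell-\ell')(s,x)\,ds$. Integrating by parts, and using that $y$ decreases from $y(0)=1$,

$$\Big|\int_0^1\omega y\,dF\Big|\le\sup_t|F|\,\Big(y(1)+\int_0^1|\partial_ty|\,dt+\int_0^1y\,|\partial_t\omega|\,dt\Big)\le2\sup_t|F|.$$

Now integrate over $x$ and take the supremum over $\omega$. ∎

**Proof of Theorem 3.3.** For $\ell\in\mathcal M_M$, the vector $\phi_n(\ell)$ is an average of $n$ independent vectors of norm at most $1+M$. Hence

$$\mathbb E\|\phi_n(\ell)-\phi(\ell)\|_{\mathbb H}^2\le(1+M)^2/n.\tag{2}$$

If $\lambda\in\mathcal K$, choose a non-random $j\le\sqrt n$ with $d(\lambda,\ell_j)\le r_n$. Proposition 3.2 gives $\|\phi(\ell_j)\|_{\mathbb H}\le2r_n$. Rejection therefore implies $\|\phi_n(\ell_j)-\phi(\ell_j)\|_{\mathbb H}>(1+M)/\sqrt{n\alpha_n}$. By (2) and Markov's inequality, this has probability at most $\alpha_n$.

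If $\lambda\notin\mathcal K$, then $\|\phi(\cdot)\|_{\mathbb H}$ is continuous and positive on the compact set $\mathcal K$, so it has a positive minimum. By (2),

$$\mathbb E\max_{j\le\sqrt n}\|\phi_n(\ell_j)-\phi(\ell_j)\|_{\mathbb H}^2\le(1+M)^2n^{-1/2}.$$

The left side of (1) thus exceeds half that minimum with probability tending to one, while the right side tends to zero. ∎

**Proof of Theorem 3.4.** Each $\mathcal M_M$ is closed, by (P4). We can therefore write $\mathcal H$ as a countable union of non-empty compact sets $\mathcal K_m$, each contained in some $\mathcal M_M$. Apply Lemma B.3 with $\mathcal A_m=\mathcal K_m\times\mathcal M$, using the tests (1) with $\alpha_n=n^{-1/2}$. ∎

### C.2 Proofs of Section 4

**Proof of Theorem 4.3.** Let $\varphi_n$ and $\alpha<\beta$ be as in Definition 2.1. The class $\Gamma_\eta$ is an open subset of the separable Banach space $C(E)$. Let $O_j\subseteq\Gamma_\eta$, $j\ge1$, be a countable base of open balls, with centres $\gamma^{(j)}$ and radii $2s_j$. Note that $\gamma^{(j)}\ge s_j$. For integers $M,N,j\ge1$, define

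$$\mathcal K_{M,N,j}=\{\lambda\in\mathcal M_M:\ \mathbb E_{\lambda,\gamma}\varphi_n\le\beta\ \text{ for all }n\ge N\text{ and all }\gamma\in O_j\}.$$

These sets are closed, by Lemma B.1.

*Step 1: their union is $\mathcal H$.* Each set is contained in $\mathcal H$, by the power requirement at $\gamma^{(j)}$. Conversely, fix $\lambda\in\mathcal H$. The sets

$$\{\gamma\in\Gamma_\eta:\ \mathbb E_{\lambda,\gamma}\varphi_n\le\beta\ \text{ for all }n\ge N\},\qquad N\ge1,$$

are closed in $\Gamma_\eta$ by Lemma B.1, and they cover $\Gamma_\eta$ by the level requirement. By (P5), one of them contains some $O_j$. Hence $\lambda\in\mathcal K_{M,N,j}$ for $M\ge\|\lambda\|_\infty$.

*Step 2: the bound extends to measurable censoring hazards.* Let $\lambda\in\mathcal K_{M,N,j}$, and let $\gamma\in\mathcal M$ satisfy $\|\gamma-\gamma^{(j)}\|_\infty\le s_j$. Approximate $\gamma-\gamma^{(j)}$ in $L_1(E)$ by continuous functions bounded by $s_j$. Lemma B.1 then gives $\mathbb E_{\lambda,\gamma}\varphi_n\le\beta$ for all $n\ge N$.

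*Step 3: failure of compactness forces slack.* Suppose that a sequence $\lambda_k\in\mathcal K_{M,N,j}$ has no convergent subsequence. Apply Lemma B.2 with $\gamma=\gamma^{(j)}$ and $r=s_j$, obtaining $\lambda$ and $\kappa$. For every $u\in\mathcal U$ and $n\ge N$, Step 2 and Lemma B.1 give

$$\mathbb E_{\lambda+u\kappa,\,\gamma^{(j)}}\varphi_n=\lim_k\mathbb E_{\lambda_k,\gamma_k}\varphi_n\le\beta.$$

By the power requirement, $\lambda+u\kappa\in\mathcal H$. Thus $\mathcal H$ is slack at $\lambda$, which is the limit in law of a subsequence of $\lambda_k$.

If $\mathcal H$ is nowhere slack, Step 3 shows that each $\mathcal K_{M,N,j}$ is compact. With Step 1, this proves the first part.

For the second part, $\mathcal B\cap\mathcal K_{M,N,j}$ is closed, because convergence in $\mathcal M_M$ implies convergence in law. A sequence in this set with no convergent subsequence would give, by Step 3, a point of $\mathcal B$ at which $\mathcal H$ is slack. So each of these sets is compact, and their union is $\mathcal B$. ∎

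**Proof of Theorem 4.4.** Theorem 3.4 shows that 1 implies 2. That 2 implies 3 is immediate, and Theorem 4.3 shows that 3 implies 1.

Now let $\mathcal H\subseteq\mathcal M_M$, where we may take $M$ to be an integer. Suppose that a consistent test has uniform asymptotic level $\alpha$, and take $\beta\in(\alpha,1)$. In the preceding proof we then have $\mathcal H=\mathcal K_{M,N,1}$ for large $N$, so $\mathcal H$ is compact. The converse is Theorem 3.3. ∎

**Proof of Proposition 4.5.** Cover $\Gamma$ by increasing compact sets $\mathcal G_m\subseteq\mathcal M_m$, and put $\mathcal A_m=(\mathcal H\cap\mathcal M_m)\times(\Gamma\cap\mathcal G_m)$. Consider a sequence as in Lemma B.4. Along a subsequence, $\gamma_k\to\gamma^*$ in $d$, and $\lambda_k$ converges in law to some $\lambda^*\in\mathcal H$. By (P2) and (P3), $y_k\rightharpoonup S^*G^*$ and $q_k\rightharpoonup f^*G^*$. Hence $\lambda=q/y=\lambda^*\in\mathcal H$, and Lemma B.4 applies. ∎

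**Proof of the claims in Example 4.6.** Suppose that $\Lambda_{0,k}(t)e^{b_k^\top x}$ converges to $\Lambda$. Along a subsequence $b_k\to b$, and then $\Lambda e^{-b^\top x}$ does not depend on $x$. So the Cox model is closed. The subset with $\lambda_0\le M$ is compact by the Arzelà-Ascoli theorem. Theorem 3.4 therefore applies.

The second model contains every hazard $r(x)$ with $0\le r\le1$, so it is not σ-compact, by (P7). By Theorem 4.3, it remains to show that it is nowhere slack.

If it were slack, every $u\kappa$ would be a difference of two products, and hence an integral kernel of rank at most two. Since $\mu$ has no atoms, there are disjoint open intervals $I_1,I_2,I_3\subset(0,1)$ and disjoint sets $F_1,F_2,F_3\subset\mathcal X$ such that $\kappa$ does not vanish almost everywhere on any $I_l\times F_l$. For $u=\sum_l\operatorname{dist}(t,I_l^c)\mathbb 1_{F_l}(x)\in\mathcal U$, the kernel $u\kappa$ has rank at least three. This is a contradiction. ∎

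### C.3 Proofs of Section 5

**Proof of Corollary 5.1.** By Theorem 4.3, $\mathcal H=\bigcup_m\mathcal K_m$ with each $\mathcal K_m$ compact. Suppose that some $\lambda\in\mathcal H$ depends on $x$. Then there are $t_0$ and $a<b$ such that $\{\Lambda(t_0,\cdot)\le a\}$ and $\{\Lambda(t_0,\cdot)\ge b\}$ both have positive measure. Inside these two sets, choose pairwise disjoint sets $F_m^-$ and $F_m^+$, $m\ge1$, with $\mu(F_m^-)=\mu(F_m^+)=\delta_m>0$. Put $F_m=F_m^-\cup F_m^+$.

By (P7), there are measure-preserving bijections $\pi_{m,k}$ of $F_m$ such that the sets $\pi_{m,k}^{-1}(F_m^+)$, $k\ge1$, are independent halves of $F_m$. The functions $\Lambda(t_0,\pi_{m,k}(\cdot))$ are then at mutual distance at least $(b-a)\delta_m$ in $L_1(F_m)$. The set $\{\Lambda'(t_0,\cdot)|_{F_m}:\lambda'\in\mathcal K_m\}$ is compact in $L_1(F_m)$, so it misses one of these functions, say the one with index $k_m$.

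Let $\pi=\pi_{m,k_m}$ on each $F_m$, and let $\pi$ be the identity elsewhere. Then $\lambda(t,\pi(x))$ belongs to $\mathcal H$ but to no $\mathcal K_m$, a contradiction. ∎

**Proof of Corollary 5.2.** Write $\theta(\lambda)=\|\mathcal TS\|$, where $(\mathcal TS)(t)=\int\bar K_xS(t,x)\,d\mu(x)$. The map $\mathcal T$ is linear, takes values in a Hilbert space, and satisfies $\mathcal T1=0$. The function $\theta$ is $d$-continuous. It is also continuous under convergence in law, by (P3) and dominated convergence, because $v\mapsto\int\bar K_xv\,d\mu$ is a Hilbert-Schmidt operator on $L_2(\mu)$. The last statement of the corollary now follows from Proposition 4.5.

*Absence of slack.* Let $\theta(\lambda)=\theta_0\ge0$, and suppose that $\{\theta\le\theta_0\}$ is slack at $\lambda$. Put $J(t,x)=\int_0^ts\,\kappa(s,x)\,ds$, which is not almost everywhere zero. For measurable $h:\mathcal X\to[-1,1]$, the function $S(1+\epsilon hJ)$ has hazard $\lambda+u\kappa$, where

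$$u=-\frac{\epsilon\,h\,t}{1+\epsilon hJ}.$$

For a small $\epsilon>0$ that does not depend on $h$, we have $u\in\mathcal U$. Hence $\|\mathcal TS\pm\epsilon\mathcal T(hSJ)\|\le\|\mathcal TS\|$. The parallelogram law gives $\mathcal T(hSJ)=0$ for all $h$. This forces $\bar K_xS(t,x)J(t,x)=0$ almost everywhere, a contradiction.

*Part 1.* The hypothesis $\{\theta=0\}$ is closed and nowhere slack. It consists of those $\lambda$ for which $S(t,\cdot)\in V_K$ for all $t$. If $V_K$ is compact, its intersection with each $\mathcal M_M$ is compact, by (P3) and (P4). It is then testable by Theorem 3.4.

Conversely, if it is testable, it is σ-compact. For $v\in V_K$, it contains the hazard of $S=e^{-t}(1+tv/4)$. So $V_K$ lies in its image under the continuous map $\lambda\mapsto4(eS(1,\cdot)-1)$. By (P6), $V_K$ is compact.

*Part 2.* If $\{\theta\le\theta_0\}$ were testable, Theorem 4.3 would make $\mathcal B=\{\theta=\theta_0\}$ σ-compact. Then the set

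$$\mathcal C=\{1+(S(1,\cdot)-1)/s:\ \lambda\in\mathcal B,\ 0<s<1\}$$

would be σ-compact in $L_1(\mu)$.

Choose $\lambda^*$ with $\theta(\lambda^*)>\theta_0$. For small $\epsilon>0$, the survival functions $S_v=S^*(1-\epsilon tv)$, $0\le v\le1$, all satisfy $\|\mathcal TS_v\|>\theta_0$. With $s=\theta_0/\|\mathcal TS_v\|$, the survival function $1-s+sS_v$ has a bounded hazard, which lies in $\mathcal B$. Hence $S^*(1,\cdot)(1-\epsilon v)\in\mathcal C$ for all $0\le v\le1$. As $S^*$ is bounded away from zero, this contradicts (P7). ∎

**Proof of Theorem 5.4.** Let $W$ be the space of bounded functions $w(x_A,x_B)$ with $\mathbb E[w\mid X_B]=0$. Let $V$ be the space of $v\in L_\infty(\mu)$ with $\mathbb E[wv]=0$ for all $w\in W$. Equivalently, $v\in V$ if and only if $\mathbb E[v\mid X_A,X_B]=\mathbb E[v\mid X_B]$. Thus $\mathcal H_{A|B}=\{\lambda:S(t,\cdot)\in V\text{ for all }t\}$, which is closed.

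*Sufficiency.* We apply Lemma B.4 with $\mathcal A_m=(\mathcal H_{A|B}\cap\mathcal M_m)\times(\Gamma^D\cap\mathcal M_m)$. Let $(\lambda_k,\gamma_k)\in\mathcal A_m$, $\gamma\in\Gamma^D$ and $P_{\lambda_k,\gamma_k}\rightharpoonup P_{\lambda,\gamma}$. Fix $w\in W$. We must show that $\mathbb E[wS(t,X)]=0$ for all $t$.

In case 2, the function $wG_k(t,\cdot)/G(t,\cdot)$ belongs to $W$. Hence $\mathbb E[w\,y_k(t,X)/G(t,X)]=0$, and the claim follows from (P3) as $k\to\infty$.

In cases 1 and 3, we first show that, for $w'\in\{1,w\}$, the map $v\mapsto\mathbb E[w'v\mid X_D]$ sends bounded subsets of $V$ to relatively compact subsets of $L_1(\mu)$. In case 1 its range is finite-dimensional. In case 3, put $\bar v=\mathbb E[v\mid X_B]$. Conditioning first on $(X_A,X_B)$ gives

$$\mathbb E[w'v\mid X_{D\cap A}=a,\ X_{D\cap B}=b]=\int k_b(a,z)\,\bar v(b,z)\,dz.$$

Here $z=x_{B\setminus D}$, the integral is with respect to the uniform law, and $k_b$ is bounded by Assumption 5.3. There are finitely many values of $b$, and each gives a Hilbert-Schmidt operator. This proves the compactness claim.

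By (P1) and (P3), along a subsequence,

$$\mathbb E[S_k\mid X_D]\to m^1\ \text{ and }\ \mathbb E[wS_k\mid X_D]\to m^w\ \text{ in }L_1(E),\qquad G_k\rightharpoonup G^*,\qquad\partial_tG_k\rightharpoonup\partial_tG^*.$$

Take conditional expectations given $X_D$ of $y_k=S_kG_k$, of $c_k=-S_k\partial_tG_k$, and of $wy_k$. By (P2) and Lemma B.1,

$$m^1G^*=\mathbb E[S\mid X_D]\,G,\qquad m^1\partial_tG^*=\mathbb E[S\mid X_D]\,\partial_tG,\qquad m^wG^*=\mathbb E[wS\mid X_D]\,G.$$

The factors in the first identity are positive. Dividing the second identity by the first gives $\partial_t\log G^*=\partial_t\log G$. Both functions equal one at $t=0$, so $G^*=G$. The third identity then gives $m^w=\mathbb E[wS\mid X_D]$. Since $\mathbb E[wS_k(t,X)]=0$ for all $k$, we obtain $\mathbb E[wS(t,X)]=0$ for almost all $t$, and for all $t$ by continuity.

*Necessity.* Suppose that all three conditions fail. We first construct uniformly bounded $v_k\in V$ and $g_k=g_k(x_D)$ such that

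$$v_k\rightharpoonup0,\qquad g_k\rightharpoonup0,\qquad v_kg_k=m\notin V,\tag{3}$$

where $m$ does not depend on $k$. Let $R$ be the complement of $A\cup B$.

Suppose first that there is some $i\in D\cap R$. Choose a continuous coordinate $j\in D$. Put $r=1$ if $i=j$. Otherwise, let $r(x_i)$ be bounded and not almost everywhere zero, with mean zero under the uniform law. Let $h(x_A)$ be bounded and non-constant, and set

$$g_k=r(x_i)\,e_k(x_j),\qquad v_k=\frac{h(x_A)\,g_k}{p(x_R\mid x_A,x_B)}.$$

Integrating first over $x_i$ gives $\mathbb E[v_k\mid X_A,X_B]=0$, so $v_k\in V$. On the other hand, $\mathbb E[v_kg_k\mid X_A,X_B]=h(X_A)\int r^2$. This is not a function of $X_B$, because $p>0$.

Suppose instead that $D\cap R$ is empty. Then there are a continuous coordinate $j\in D\cap B$ and a coordinate $i\in D\cap A$. Take $v_k=e_k(x_j)$ and $g_k=h(x_i)e_k(x_j)$, with $h$ bounded and non-constant. In both situations (3) holds.

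Next, put $a(t)=\max\{2t-1,0\}$ and $b(t)=\min\{2t,1\}$. For functions $v(x)$ and $g(x_D)$ of supremum norm less than $1/4$, let $Q_{v,g}$ be the observed law determined by

$$S=e^{-t}(1+av),\qquad G=e^{-t}(1+bg).$$

Both hazards lie in $[1/3,5/3]$, and the null holds exactly when $v\in V$. Since $b=1$ wherever $a$ or its derivative $a'$ is non-zero,

$$y=e^{-2t}\{1+bg+a\,v(1+g)\},\qquad q=e^{-2t}\{1+bg+(a-a')\,v(1+g)\}.\tag{4}$$

Suppose that $\varphi_n$ has pointwise asymptotic level $\alpha$, and let $\beta>\alpha$. The admissible pairs $(v,g)$ with $v\in V$ form an open subset of a Banach space. By Lemma B.1, each rejection probability is continuous on this set. By (P5), there are $N$ and a non-empty open subset $O$ on which the rejection probability is at most $\beta$ for all $n\ge N$.

Fix $(v,g)\in O$. For small $\delta>0$, we have $\|v+\delta^2m\|_\infty<1/4$, and all the pairs

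$$v_k'=v+\delta v_k,\qquad g_k'=g+\delta(1+g)g_k$$

lie in $O$. By (3), $g_k'\rightharpoonup g$, and

$$v_k'(1+g_k')=(v+\delta v_k)(1+\delta g_k)(1+g)\rightharpoonup(v+\delta^2m)(1+g).$$

By (4), $Q_{v_k',g_k'}\rightharpoonup Q_{v+\delta^2m,\,g}$. The limit is an alternative whose censoring hazard is in $\Gamma^D$. By Lemma B.1, the power against it is at most $\beta$ for all $n\ge N$. So $\mathcal H_{A|B}$ is not barely testable under $\Gamma^D$. ∎

## D Proofs of auxiliary results

**Proof of Lemma B.1.** By (P3), $\partial_ty_k\rightharpoonup\partial_ty$ and $y_k(1,\cdot)\rightharpoonup y(1,\cdot)$. Hence $c_k=-\partial_ty_k-q_k\rightharpoonup c$.

The functions $q_k$, $c_k$ and $y_k(1,\cdot)$ together form the density of one observation with respect to a fixed finite measure. These densities are uniformly bounded and converge weak-*. Their $n$-fold products are uniformly bounded, and they converge against every product of $n$ integrable functions. Such products span a dense subspace of $L_1$, so the convergence holds against $\varphi_n$.

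For the last claim, $S_k\to S$ and $G_k\to G$ in $L_1(E)$, and $f_k\rightharpoonup f$ by (P3). Now apply (P2) to $y_k=S_kG_k$ and $q_k=f_kG_k$. ∎

**Proof of Lemma B.2.** *Step 1: the direction $\kappa$.* By (P4), pass to a subsequence converging in law to some $\lambda\in\mathcal M_M$. Then $f_k\rightharpoonup f$, and $S_k(t,\cdot)\rightharpoonup S(t,\cdot)$ for every $t$. If the latter convergence held in $L_2(\mu)$ for every $t$, then (P3) and (P4) would give a $d$-convergent subsequence. So, along a further subsequence, there are $t_0$ and $\delta>0$ such that

$$\xi_k(x)=S_k(t_0,x)-S(t_0,x)\quad\text{satisfies}\quad|\xi_k|\le1,\quad\xi_k\rightharpoonup0,\quad\int\xi_k^2\,d\mu\ge\delta.$$

Pass to a final subsequence along which $\xi_kf_k\rightharpoonup\zeta$, where $|\zeta|\le M$. Put $\rho(t,x)=-\int_0^t\zeta(s,x)\,ds$. Since $S_k=1-\int_0^tf_k\,ds$, we have $\xi_kS_k\rightharpoonup\rho$, both on $E$ and at each fixed $t$. In particular,

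$$\int\rho(t_0,x)\,d\mu=\lim_k\int\xi_k\,S_k(t_0,\cdot)\,d\mu=\lim_k\int\xi_k^2\,d\mu\ge\delta.$$

Define

$$\kappa_0=\zeta-\lambda\rho=-S\,\partial_t(\rho/S).$$

The ratio $\rho/S$ vanishes at $t=0$ and is not almost everywhere zero at $t_0$. Hence $\kappa_0$ is not almost everywhere zero.

*Step 2: weights that change the event rate but not the risk set.* Put $b_k=S\xi_k-\rho$. These functions are bounded and Lipschitz in $t$, with constants depending only on $M$. By Step 1,

$$S_kb_k\rightharpoonup S\rho-\rho S=0,\qquad f_kb_k\rightharpoonup S\zeta-\rho f=S\kappa_0.$$

For $\epsilon>0$ and $u\in\mathcal U$, put $\kappa=\epsilon\kappa_0$ and $W_k=1+\epsilon ub_k$. Choose $\epsilon$, depending only on $M$ and $r$, so small that

$$W_k\ge\tfrac12\qquad\text{and}\qquad|u\kappa|+|\partial_t\log W_k|\le r$$

almost everywhere, for all $k$ and all $u\in\mathcal U$. Writing $\tilde\lambda=\lambda+u\kappa$, we obtain

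$$S_kW_k\rightharpoonup S,\qquad f_kW_k\rightharpoonup\tilde\lambda S.\tag{5}$$

The inequalities $0\le f_kW_k\le MS_kW_k$ pass to the limit, so $\tilde\lambda\in\mathcal M_M$.

*Step 3: realising the weights by censoring.* Define

$$\gamma_k=\gamma+u\kappa-\partial_t\log W_k.$$

Then $\|\gamma_k-\gamma\|_\infty\le r$, so $\gamma_k\ge0$. Since $W_k(0,x)=1$, the corresponding survival function is $G_k=W_k\,G\tilde S/S$. Multiplying (5) by the fixed bounded function $G\tilde S/S$ gives

$$y_k=S_kG_k\rightharpoonup\tilde SG,\qquad q_k=f_kG_k\rightharpoonup\tilde\lambda\tilde SG.$$

This is the statement $P_{\lambda_k,\gamma_k}\rightharpoonup P_{\tilde\lambda,\gamma}$. ∎

**Proof of Lemma B.3.** We first construct a consistent estimator of $\lambda$, by a standard partitioning argument (cf. [9]). Write $\nu$ for the measure $dt\,d\mu$. Partition $E$ by dyadic cubes of side $2^{-j_n}$, and discard the cells of measure zero. Let $j_n\to\infty$ so slowly that, for large $n$, every cell $Q$ has $\nu(Q)\ge n^{-1/4}$. On the cell $Q$, set

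$$\hat q=\frac{\sum_i\Delta_i\mathbb 1_Q(T_i,X_i)}{n\,\nu(Q)},\qquad\hat y=\frac{\sum_i\int_0^1\mathbb 1_Q(t,X_i)Y_i(t)\,dt}{n\,\nu(Q)},\qquad\hat\lambda_n=\frac{\hat q}{\hat y}\,\mathbb 1_{\{\hat y>0\}}.$$

The means of $\hat q$ and $\hat y$ are the cell averages $\bar q$ and $\bar y$ of $q$ and $y$. Their variances are at most $n^{-1/2}$, and there are at most $n^{1/4}$ cells. Hence $\|\hat q-\bar q\|_\infty$ and $\|\hat y-\bar y\|_\infty$ tend to zero in probability. The function $q$ is bounded and $y$ is bounded away from zero. By martingale convergence, $\bar q/\bar y\to\lambda$ in $L_1(E)$. It follows that $d(\hat\lambda_n,\lambda)\to0$ in probability, for every $\lambda,\gamma\in\mathcal M$.

We now use an enumeration of the null, as in [4]. Let $\hat m_n$ be the smallest $m\le n$ with $\varphi_n^m=0$, or $n$ if there is none. Reject when

$$\hat m_n\;d(\hat\lambda_n,\mathcal H)>1.$$

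At a point of $\mathcal A_m$, we have $\hat m_n\le m$ with probability tending to one, and $d(\hat\lambda_n,\mathcal H)\to0$ in probability. At an alternative, $\hat m_n\to\infty$ in probability, and $d(\hat\lambda_n,\mathcal H)\to d(\lambda,\mathcal H)$. This limit is positive because $\mathcal H$ is closed. ∎

**Proof of Lemma B.4.** Let $F_1,F_2,\dots$ enumerate a countable algebra that generates the Borel sets of the observation space. Put $\varrho(P,P')=\sum_l2^{-l}|P(F_l)-P'(F_l)|$. The empirical law $\hat P_n$ of a sample from $P$ satisfies $\mathbb E\varrho(\hat P_n,P)\le n^{-1/2}$. Let $\varphi_n^m$ reject when

$$\inf_{(\lambda',\gamma')\in\mathcal A_m}\varrho(\hat P_n,P_{\lambda',\gamma'})>n^{-1/4}.$$

On $\mathcal A_m$, its rejection probability is at most $n^{-1/4}$.

Now let $\lambda\notin\mathcal H$ and $\gamma\in\Gamma$. Suppose that $\varrho(P_{\lambda_k,\gamma_k},P_{\lambda,\gamma})\to0$ for some sequence in $\mathcal A_m$. The densities are uniformly bounded, and the indicators $\mathbb 1_{F_l}$ span a dense subspace of $L_1$. Hence $q_k\rightharpoonup q$ and $c_k\rightharpoonup c$, and so $y_k=1-\int_0^t(q_k+c_k)\,ds\rightharpoonup y$. This contradicts the assumption of the lemma.

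Thus $P_{\lambda,\gamma}$ is at positive $\varrho$-distance from the laws in $\mathcal A_m$, and the power of $\varphi_n^m$ against it tends to one. Lemma B.3 completes the proof. ∎
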